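\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lc}{\underline{c}}
\newcommand{\uc}{\overline{c}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Optimal Polynomial Rates for\\ Recovering Latent Variables by Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Arellano and Bonhomme (2019) showed that their matching estimator is uniformly consistent for the quantile functions of the independent factors in a linear model $Y=AX$. We prove that the same estimator converges at an explicit polynomial rate in the same loss, under weaker assumptions. We place no condition on characteristic functions or on the smoothness of densities, and the columns of $A$ need only be pairwise non-proportional. We also determine the minimax rate, up to logarithmic factors, for every such $A$. For an unobserved factor $k$ it is $N^{-1/m_k}$, where the integer $m_k$ can be read off $A$ and equals three in the fixed-effects model. This rate is attained by matching two linear combinations of the outcomes so as to minimize the largest discrepancy. One version of this estimator has no tuning parameter.
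\end{abstract}

\section{Introduction}

In this paper we study how fast the distributions of mutually independent latent variables $X_1,\dots,X_K$ can be learned from $N$ observations of a $T$-dimensional vector $Y=AX$, where $A$ is known. Building on Mallows (2007), Arellano and Bonhomme (2019, AB hereafter) estimate these distributions by choosing pseudo-observations of the factors whose implied outcomes are closest to the data in quadratic Wasserstein distance. Their main theorem covers factors whose densities are bounded above and below on an interval. It states that the sorted pseudo-observations are uniformly consistent for the latent quantiles. AB leave rates of convergence as an open question.

We give three results for this class of factors and this loss. First, the AB estimator converges at an explicit polynomial rate. In a fixed-effects model with two periods, our bound is $N^{-1/5}$ up to a logarithm. The result dispenses with several assumptions of the consistency theorem, including non-vanishing characteristic functions and a rank condition that limits the number of factors to $T(T+1)/2$.

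Second, a change in the matching criterion yields the rate $N^{-1/m_k}$ for factor $k$, up to logarithms. The integer $m_k$ is the smallest number of factors that enter a pair of linear combinations of $Y$ which isolates $X_k$, in a sense defined below. In the fixed-effects model the rate is $N^{-1/3}$. Third, for every loading matrix, no estimator improves on $N^{-1/m_k}$ by more than a power of $\log N$, even if it is given the distributions of all the other factors.

To see where the exponent comes from, take $Y_1=X_1+X_2$ and $Y_2=X_1+X_3$. If $Y_1-Y_2$ is within $\delta$ of its largest possible value, then $X_2$ and $X_3$ are both within $\delta$ of an endpoint, and $Y_1$ reveals $X_1$ up to a fixed shift and an error $\delta$. This happens for a fraction of order $\delta^2$ of the sample. Hence about $N\delta^3$ observations describe the distribution of $X_1$ in a given window of width $\delta$. Using only these extreme observations would be wasteful, since a quantile depends on the distribution at all scales. The work in the proof lies in combining the scales when the distributions of $X_2$ and $X_3$ are unknown and not smooth.

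The existing rates that we know of fall in two groups. Li and Vuong (1998), Bonhomme and Robin (2010), Comte and Kappus (2015), and Kurisu and Otsu (2022) analyze Fourier-based estimators under pointwise lower bounds on characteristic functions. Such bounds fail on our class, for example for uniform errors. Zeros are allowed in the consistency result of Neumann (2007) and the identification results of Evdokimov and White (2012). The closest work that allows for zeros and gives rates is by Capitao-Miniconi, Gassiat and Leh\'ericy (2024). They estimate the signal density from two measurements, over a much larger class of errors than ours, and there the minimax rate is logarithmic. We are not aware of an earlier rate for the AB estimator in factor models, or of a minimax exponent for a general loading matrix.

Our arguments draw on several earlier ideas. Deducing a rate from an inequality between latent and observed distances is the approach of Nguyen (2013), Rigollet and Weed (2019), and Rousseau and Scricciolo (2024), who all work with a known error distribution. Also for known errors, Belomestny and Goldenshluger (2021) avoid the zeros of a characteristic function by using the Laplace transform, and cube-root rates under an error density with a jump go back to Groeneboom and Wellner (1992). The use of extreme outcomes resembles identification at infinity (Chamberlain, 1986). Separating the factors by differentiating a log-transform in well-chosen directions is classical (Kagan, Linnik and Rao, 1973; Sz\'ekely and Rao, 2000).

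Section \ref{sec_model} presents the model and the index $m_k$, and Section \ref{sec_est} the estimators. Section \ref{sec_rates} states the upper and lower bounds, and Section \ref{sec_concl} concludes. The appendix contains the proofs.

\section{Factor models and isolating pairs\label{sec_model}}

Let $Y=AX=\sum_{j=1}^KA_jX_j$, where the $X_j$ are mutually independent with mean zero. The columns $A_j\in\R^T$ are non-zero, and no two of them are proportional.

We say that $(u,v)\in\R^T\times\R^T$ \emph{isolates} factor $k$ if
\begin{equation}\label{eq_iso}
u'A_k=0,\qquad v'A_k=1,\qquad\text{and}\qquad v'A_j=0\ \text{ for all $j\ne k$ such that }u'A_j=0.
\end{equation}
In words, $v'Y$ is a noisy measurement of $X_k$, while $u'Y$ excludes $X_k$ and loads on every factor in the noise. The factors that enter the pair are those in
$$S=\{k\}\cup\{j:\,u'A_j\neq0\}.$$
Isolating pairs exist, because a generic $u$ orthogonal to $A_k$ is orthogonal to no other column. We define
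$$m_k=\min\{|S|:\ (u,v)\text{ isolates factor }k\}.$$
We have $m_k=1$ if and only if $X_k$ is a linear combination of the outcomes. The value $2$ does not occur, since a multiple of $u'Y$ would then remove the noise from $v'Y$. Hence $3\le m_k\le K$ for every factor that is not directly observed.

\paragraph{Fixed effects.} Let $Y_t=\alpha+\varepsilon_t$ for $t=1,\dots,T$, with $T\geq 2$ (Kotlarski, 1967). No factor is directly observed. The combinations $(Y_1-Y_2,Y_1)$ isolate $\alpha$, and $(Y_s,Y_t)$ isolate $\varepsilon_t$ for $s\ne t$. So $m_k=3$ for all $k$ and $T$.

\paragraph{Permanent and transitory shocks.} The application in AB uses three income growth rates,
$$Y_1=X_1+X_4,\qquad Y_2=X_2-X_4+X_5,\qquad Y_3=X_3-X_5,$$
where $X_2$ is a permanent shock and $X_4,X_5$ are transitory shocks. A pair that isolates $X_2$ must have $u_2=0$ and $u_1u_3\ne0$, so $m_2=5$. A pair that isolates $X_4$ must have $u_1=u_2\ne0$, and $(Y_1+Y_2,Y_1)$ is a best choice. So $m_4=4$, and likewise $m_5=4$.

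\paragraph{Generic loadings.} Suppose that $K>T$ and that any $T$ columns of $A$ are linearly independent. Then $u$ and $v$ can remove $T-2$ factors other than $k$, and no more. So $m_k=K-T+2$.

\section{Estimation by matching\label{sec_est}}

\subsection{Quadratic matching}

Let $\mathcal X_N$ be the set of arrays $x=(x_{ij})\in\R^{N\times K}$ such that, for all $i$ and $j$,
$$\sum_{i=1}^Nx_{ij}=0,\qquad \underline C_N\le (N+1)(x_{i+1,j}-x_{ij})\le\overline C_N .$$
These constraints imply the bound $|x_{ij}|\le \overline C_N$, which AB also impose. Let $\sigma_1,\dots,\sigma_K$ be uniform random permutations of $\{1,\dots,N\}$, independent of each other and of the data. The predicted outcomes are $Z_i(x)=\sum_jA_jx_{\sigma_j(i),j}$. The AB criterion is
$$D_2(x)=\min_{\pi}\bigg(\frac1N\sum_{i=1}^N|Y_{\pi(i)}-Z_i(x)|^2\bigg)^{1/2},$$
where $\pi$ ranges over permutations and $|\cdot|$ is the Euclidean norm. We denote by $\widehat X$ any measurable choice in $\mathcal X_N$ such that $D_2(\widehat X)\le\min_{\mathcal X_N}D_2+\eta_N$, for a deterministic tolerance $\eta_N\geq0$.

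\subsection{Bottleneck matching}

To estimate factor $k$, fix an isolating pair with $|S|=m_k$, and let $B$ be the $2\times T$ matrix with rows $u'$ and $v'$. We match $BY$ in place of $Y$, and we minimize the largest discrepancy in place of the average one. That is, we let $\widehat X^{\infty}$ minimize
$$D_\infty(x)=\min_\pi\max_{i}|BY_{\pi(i)}-BZ_i(x)|$$
over $\mathcal X_N$. Only the columns $j\in S$ of $x$ matter.

Write $W_2$ for the quadratic Wasserstein distance. Write $W_\infty$ for the smallest $\rho$ such that two distributions can be coupled at distance at most $\rho$ almost surely. By Birkhoff's theorem, $D_2$ and $D_\infty$ are $W_2$ and $W_\infty$ distances between empirical distributions.

The penalization constants can be removed if all combinations of pseudo-observations are used as predictions. Let the $I_j$ be independent and uniform on $\{1,\dots,N\}$, and let
$$D_*(x)=W_\infty\bigg(\frac1N\sum_{i=1}^N\delta_{BY_i},\ \text{law of }\sum_{j\in S}BA_jx_{I_j,j}\bigg).$$
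We let $\widehat X^*$ minimize $D_*$ over all arrays whose columns are non-decreasing and sum to zero. A minimizer exists since $D_*$ is continuous and coercive in the columns $j\in S$. Both $\widehat X^\infty$ and $\widehat X^*$ are taken to be measurable.

\section{Convergence rates\label{sec_rates}}

Fix $0<\lc<\uc<\infty$. Let $\mathcal H$ be the set of functions $H$ on $[0,1]$ such that $\int_0^1H=0$ and
$$\lc\,(\tau'-\tau)\le H(\tau')-H(\tau)\le\uc\,(\tau'-\tau)\qquad\text{for all }\tau<\tau'.$$
These are the quantile functions of the centered distributions that are supported on an interval, with a density between $1/\uc$ and $1/\lc$ on that interval. The interval is unknown, and the density may be discontinuous. Writing $H_k=F_{X_k}^{-1}$, we use the same loss as AB:
$$\err_k(x)=\max_{1\le i\le N}\Big|x_{ik}-H_k\Big(\frac i{N+1}\Big)\Big|.$$

\begin{assumption}\label{ass}$\quad$

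$(i)$ (Factors) $X_1,\dots,X_K$ are mutually independent, and $H_j\in\mathcal H$ for all $j$.

$(ii)$ (Loadings) $A$ has rank $T\ge2$, and its columns are non-zero and pairwise non-proportional.

$(iii)$ (Penalization) $0\le\underline C_N\le\lc$ and $\uc\le\overline C_N<\infty$.

$(iv)$ (Sampling) The data are $N\geq2$ independent copies of $Y=AX$.
\end{assumption}

Parts $(i)$ and $(ii)$ follow from Assumption 1 in AB, for suitable $\lc$ and $\uc$. In addition, AB require that the densities be absolutely continuous, that the characteristic functions have no real zeros, that the matrices $A_jA_j'$ be linearly independent, and that the density of $Y$ be differentiable and bounded away from zero. We use none of these conditions.\footnote{The last one cannot hold when $K>T$ and the factors have bounded densities. If $z'A_j\ne0$ for all $j$, the part of the support where $z'Y$ is within $t$ of its maximum has probability $O(t^K)$, while its volume is at least of order $t^T$.} Part $(iii)$ allows for $\underline C_N=0$, which is the choice made in AB's application. It also allows $\overline C_N$ to diverge.

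Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $A$, $B$, $\lc$ and $\uc$, so all bounds are uniform over $\mathcal H^K$.

\subsection{Upper bounds}

Our first theorem concerns the AB estimator. Let
$$e_N=N^{-1/2}\log N\ \text{ if }T=2,\qquad e_N=N^{-1/T}\ \text{ if }T\ge3.$$

\begin{theorem}\label{th_quad}
Let Assumption \ref{ass} hold. Then, for all $k=1,\dots,K$:
$$\E\big[\err_k(\widehat X)\big]\le C\,\overline C_N\,(e_N+\eta_N)^{\frac2{m_k+2}}.$$
If $m_k\geq3$ and $D_2$ is computed from $BY_i$ and $BZ_i(x)$, the bound holds for factor $k$ with $e_N=N^{-1/2}\log N$, for any $T$.
\end{theorem}

For an exact minimizer with $T=2$ and bounded $\overline C_N$, the rate is $(\log^2N/N)^{1/(m_k+2)}$. The choice $\underline C_N=0$ and $\overline C_N=\log N$ requires no knowledge of $\lc$ and $\uc$, and costs one more logarithm. The theorem also yields AB's consistency result.\footnote{AB let the penalization constants converge to limits $\underline C<\overline C$ that are valid bounds on the slopes, so part $(iii)$ may fail for finite $N$. Our proof only uses that $\widehat X$ is monotone and centered, that its increments are bounded, and that $D_2(\widehat X)\le D_2(x^0)+\eta_N$ for the array $x^0$ in (\ref{eq_oracle}). Mixing $x^0$, with a weight tending to zero, with the centered linear array of slope $(\underline C+\overline C)/2$ gives an element of $\mathcal X_N$. So the last inequality holds with some $\eta_N\to0$.}

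Bottleneck matching gives a better exponent.

\begin{theorem}\label{th_bottle}
Let Assumption \ref{ass} hold, and let $m_k\ge3$. Then:
\begin{align*}
\E\big[\err_k(\widehat X^\infty)\big]&\le C\,\overline C_N\,N^{-1/m_k}(\log N)^{2+1/m_k},\\
\E\big[\err_k(\widehat X^*)\big]&\le C\,N^{-1/m_k}(\log N)^{2+1/m_k}.
\end{align*}
The second bound does not use part $(iii)$.
\end{theorem}

Both theorems rest on a deterministic inequality. It says that factor distributions which nearly reproduce the distribution of $BY$ must nearly reproduce the quantile function of $X_k$.

\begin{proposition}\label{prop}
Let $(u,v)$ isolate factor $k$, with matrix $B$, set $S$, and $m=|S|$. For $j\in S$, let $H_j\in\mathcal H$, and let $G_j$ be a bounded non-decreasing function on $(0,1)$ with integral zero. Let $U$ and $\widetilde U$ be distributed as $\sum_{j\in S}BA_jH_j(V_j)$ and $\sum_{j\in S}BA_jG_j(V_j)$, respectively, where the $V_j$ are independent standard uniform. Suppose that they can be coupled so that
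$$|U-\widetilde U|\le\rho+\xi,\qquad \xi\geq0,\qquad \E[\xi^2]\le\epsilon^2,$$
for constants $\rho>0$ and $\epsilon\ge0$. Let $\Gamma\ge\uc$, and if $\epsilon>0$ suppose that every $G_j$ is $\Gamma$-Lipschitz. Then:
$$\sup_{0<\tau<1}|G_k(\tau)-H_k(\tau)|\le C\Big(\Gamma\,\epsilon^{\frac2{m+2}}+\rho\log^2(e+1/\rho)\Big).$$
\end{proposition}

With $\epsilon=0$, the proposition shows that the inverse problem is Lipschitz stable in $W_\infty$, up to a logarithm. The candidates $G_j$ then need no regularity, which is why $\widehat X^*$ needs no penalization.

The proof has two main parts. We first tilt the distribution of $BY$ exponentially towards a vertex of its support. This controls the Laplace transforms of the factors near the real axis. Convexity of cumulant generating functions takes the place of the usual rank condition in this part. We then tilt towards the edge of the support along which only $X_k$ varies. A tilt of strength $\lambda$ recovers the distribution of $X_k$ at scale $1/\lambda$, and the first part bounds the contribution of the other factors.

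\paragraph{Densities and expectations.} Since $F_{X_k}$ is $1/\lc$-Lipschitz, the empirical cdf of the pseudo-observations is uniformly within $\err_k/\lc+1/N$ of $F_{X_k}$. By integration by parts, the rates above carry over to expectations of functions of bounded variation. For the same reason, a kernel density estimator with bandwidth $b$ and a kernel of bounded variation is uniformly within $O((\err_k+1/N)/b)$ of the kernel-smoothed true density. The constraints on second differences that AB use for density estimation are not needed for this.

\subsection{Lower bound}

The exponent in Theorem \ref{th_bottle} is optimal for every loading matrix.

\begin{theorem}\label{th_lower}
Let parts $(ii)$ and $(iv)$ of Assumption \ref{ass} hold, and let $m_k\ge3$. Then, for all large $N$:
$$\inf_{\widetilde X}\ \sup_{(H_1,\dots,H_K)\in\mathcal H^K}\E\big[\err_k(\widetilde X)\big]\ge c\,N^{-1/m_k}(\log N)^{-C},$$
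where the infimum is over all estimators. The bound remains valid if the estimator may depend on the true $H_j$ for $j\ne k$.
\end{theorem}

To prove this we add a short, rapidly oscillating perturbation to the density of $X_k$. We then construct densities for the other factors that hide the oscillation, unless at least $m_k-1$ of these factors are close to an endpoint.

\paragraph{Remark: what is sharp.} Theorems \ref{th_bottle} and \ref{th_lower} determine the minimax rate up to a power of $\log N$, and we do not determine that power. The exponent $2/(m_k+2)$ in Proposition \ref{prop} cannot be increased, as we show at the end of Appendix \ref{app_lower}. This does not imply that the rate in Theorem \ref{th_quad} is exact, and we do not know whether quadratic matching attains the minimax exponent.

\section{Conclusion\label{sec_concl}}

We have strengthened the consistency theorem for the matching estimator to a polynomial rate under weaker conditions. We have also shown that the minimax exponent is $1/m_k$, and that bottleneck matching attains it. Like the theorem they improve, our upper bounds concern global minimizers of non-convex criteria, and densities that are bounded away from zero on an interval. Computational guarantees, densities that vanish at the endpoints, and confidence sets are left open.

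\appendix
\numberwithin{equation}{section}

\bigskip
\begin{center}{\LARGE APPENDIX}\end{center}

\section{Proofs}

Auxiliary notation is local to each subsection. We write $a\asymp b$ when $cb\le a\le Cb$.

\subsection{Proof of Proposition \ref{prop}}

Write $b_j=BA_j=(\beta_j,\alpha_j)'$. Then $b_k=(0,1)'$, and $\beta_j\ne0$ for $j\in S\setminus\{k\}$. Sums and products over $j$ are restricted to $S$. Let $\jb{x}=1+|x|$, and let $z\cdot y=z_1y_1+z_2y_2$, also for complex $z$. Define
$$\delta=\Gamma\epsilon^{\frac2{m+2}}+\rho\log(e+1/\rho),$$
and, for $\lambda\ge1$,
$$\theta(\lambda)=\rho\lambda+(\delta\lambda)^{3/2},\qquad \vartheta(\lambda)=\rho\lambda\log(2\lambda)+(\delta\lambda)^{3/2}.$$
For $1\le\lambda\le1/\delta$ we have $\theta(\lambda)\le2\delta\lambda$ and $\theta(\lambda)\le C\vartheta(\lambda)\le C$.

Let $\phi_j(s)=\E e^{sH_j(V_j)}$ and $\psi_j(s)=\E e^{sG_j(V_j)}$, which are entire functions. The Laplace transforms of $U$ and $\widetilde U$ are $\Phi(z)=\prod_j\phi_j(b_j\cdot z)$ and $\Psi(z)=\prod_j\psi_j(b_j\cdot z)$.

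\paragraph{Step 1: Supports.} We claim that the supports of $U$ and $\widetilde U$ are within Hausdorff distance $C\delta$. This is clear if $\epsilon=0$. Otherwise let $r=2\epsilon^{2/(m+2)}$. If $r\ge1$, both supports lie within $C\Gamma\le C\delta$ of the origin. If $r<1$, let $y$ be in the support of either distribution. All the $H_j$ and $G_j$ are $\Gamma$-Lipschitz, so that distribution gives mass at least $r^m$ to the ball of radius $C\Gamma r$ around $y$. Since $\Pr(\xi>r)\le\epsilon^2/r^2<r^m$, the point $y$ is within $C\Gamma r+\rho+r\le C\delta$ of the other support.

For real $x$ let $h_j(x)=\max\{xH_j(0),xH_j(1)\}$. For $z\in\R^2$, the maximum of $z\cdot y$ over the support of $U$ is $h(z)=\sum_jh_j(b_j\cdot z)$. Define $\widetilde h$ in the same way from $G_j(0+)$ and $G_j(1-)$. By the claim,
\begin{equation}\label{eq_supp}
|\widetilde h(z)-h(z)|\le C\delta|z|.
\end{equation}
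Fix $t>0$ such that $t|\alpha_j|<|\beta_j|$ for all $j\ne k$. Then $h(1,t)+h(1,-t)-2h(1,0)=t(H_k(1)-H_k(0))$, and similarly for $\widetilde h$. Hence
\begin{equation}\label{eq_range}
\big|(G_k(1-)-G_k(0+))-(H_k(1)-H_k(0))\big|\le C\delta.
\end{equation}
As $G_k$ and $H_k$ are centered, this gives $\sup|G_k-H_k|\le C+C\delta$. We may therefore assume that $\delta$ is smaller than any given constant $c$.

\paragraph{Step 2: Test functions.} Let $1\le\lambda\le1/\delta$. Suppose that $g:\R^2\to\mathbb C$ is continuously differentiable, and that $w\ge0$ satisfies:
\begin{itemize}
\item[(a)] $|g|+|\nabla g|/\lambda\le Cw$;
\item[(b)] $w(y')\le Cw(y)$ whenever $|y-y'|\le2/\lambda$;
\item[(c)] $w\le C$ on the supports of $U$ and $\widetilde U$;
\item[(d)] $\E w(U)\le C\lambda^{-m}$.
\end{itemize}
Then
\begin{equation}\label{eq_test}
|\E g(\widetilde U)-\E g(U)|\le C\lambda^{-m}\theta(\lambda).
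\end{equation}
To see this, note that $\rho\le1/\lambda$. On the event $\xi\le1/\lambda$, (a) and (b) give $|g(\widetilde U)-g(U)|\le C\lambda(\rho+\xi)w(U)$. The complement has probability at most $\epsilon^2\lambda^2$, and there the difference is at most $C$. By (c) and (d), $\E w(U)^2\le C\lambda^{-m}$. By Cauchy--Schwarz, the left-hand side of (\ref{eq_test}) is thus at most
$$C\lambda^{-m}\big(\rho\lambda+\epsilon\lambda^{1+m/2}+(\epsilon\lambda^{1+m/2})^2\big).$$
Finally, $\epsilon\lambda^{1+m/2}\le C(\delta\lambda)^{1+m/2}\le C(\delta\lambda)^{3/2}\le C$.

\paragraph{Step 3: Laplace transforms of the true factors.} The bounds on the densities give, for real $x$,
\begin{equation}\label{eq_real}
\phi_j(x)\asymp e^{h_j(x)}/\jb x.
\end{equation}
Tilt the distribution of $X_j=H_j(V_j)$ by $e^{xX_j}/\phi_j(x)$. Consider the distance from $X_j$ to an endpoint that attains $h_j(x)$. Under the tilt, this distance has density at most $C\jb xe^{-|x|t}$ at $t\in[0,\uc]$, so its second moment is at most $C\jb x^{-2}$. It follows that
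\begin{equation}\label{eq_var}
0\le(\log\phi_j)''(x)\le C\jb x^{-2},
\end{equation}
and that $|\phi_j(x+\ii\omega)|\ge\phi_j(x)(1-C|\omega|/\jb x)$ for real $\omega$. Hence
\begin{equation}\label{eq_sector}
|\phi_j(s)|\ge c\,e^{h_j(\re s)}/\jb{\re s}\qquad\text{if }|\im s|\le c\jb{\re s}.
\end{equation}

\paragraph{Step 4: Tilting towards a vertex.} Some of the $b_j$ may be proportional, so we group them. Let $\gamma_1,\dots,\gamma_q$ be the distinct values of $\alpha_j/\beta_j$ for $j\ne k$. Let $d_0=(0,1)'$, and $d_n=(1,\gamma_n)'$ for $1\le n\le q$. For real $x$ define
$$\ell_0(x)=\log\frac{\psi_k(x)}{\phi_k(x)},\qquad \ell_n(x)=\sum_{j\ne k:\ \alpha_j/\beta_j=\gamma_n}\log\frac{\psi_j(\beta_jx)}{\phi_j(\beta_jx)}.$$
All variables are centered, so $\ell_n(0)=\ell_n'(0)=0$. We claim that, for some $\Lambda=c/\delta$ and all real $x$ with $|x|\le\Lambda$, each $\ell_n$ extends holomorphically to the disc $\mathcal D_x=\{s:|s-x|<c\jb x\}$, with
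\begin{equation}\label{eq_ell}
|\ell_n(s)|\le C\vartheta(\jb x)\qquad\text{for }s\in\mathcal D_x.
\end{equation}

Fix a real unit vector $z_*$ such that $d_n\cdot z_*\ne0$ for all $n$. For real $t$ with $\jb t\le1/\delta$, let $\mathcal B_t=\{z\in\mathbb C^2:|z-tz_*|<c\jb t\}$. If $c$ is small and $z\in\mathcal B_t$, then $\jb{\re b_j\cdot z}\asymp\jb t$ for all $j$, and (\ref{eq_sector}) applies to $s=b_j\cdot z$. Thus $|\Phi(z)|\ge ce^{h(\re z)}\jb t^{-m}$. Apply (\ref{eq_test}) with $\lambda=\jb t$, $g(y)=e^{z\cdot y-h(\re z)}$, and $w=|g|$. Conditions (a) and (b) are immediate, (c) follows from (\ref{eq_supp}), and (d) follows from (\ref{eq_real}). We obtain
$$|\Psi(z)/\Phi(z)-1|\le C\theta(\jb t)\qquad\text{on }\mathcal B_t.$$
The right-hand side is at most $1/2$ if $\jb t\le c/\delta$. For such $t$, no factor of $\Phi$ or $\Psi$ vanishes on $\mathcal B_t$. So $\ell_n$ extends to the disc $\{d_n\cdot z:z\in\mathcal B_t\}$, and the principal logarithm of $\Psi/\Phi$ satisfies
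\begin{equation}\label{eq_L}
L(z)\equiv\log\frac{\Psi(z)}{\Phi(z)}=\sum_{n=0}^q\ell_n(d_n\cdot z),\qquad |L(z)|\le C\theta(\jb t)\qquad\text{on }\mathcal B_t.
\end{equation}
Choose $\Lambda=c/\delta$ such that $\jb{2\Lambda}\le1/\delta$, and such that (\ref{eq_L}) holds for $t=x/(d_n\cdot z_*)$ whenever $|x|\le2\Lambda$ and $0\le n\le q$. By Step 1 we may assume that $\Lambda\ge2$.

Let $d_n^\perp$ be a non-zero vector orthogonal to $d_n$. The operator $(d_n\cdot\nabla)^2\prod_{n'\ne n}(d_{n'}^\perp\cdot\nabla)$ maps $L$ to a non-zero constant multiple of $\ell_n^{(q+2)}(d_n\cdot z)$. Cauchy's estimates on the ball of half the radius give
\begin{equation}\label{eq_top}
|\ell_n^{(q+2)}(s)|\le C\theta(\jb x)\jb x^{-q-2}\qquad\text{for }s\in\mathcal D_x,\ |x|\le2\Lambda.
\end{equation}

This leaves a polynomial undetermined, which we control by convexity. By (\ref{eq_L}) and Cauchy's estimates,
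$$\sum_n(d_n\cdot z_*)^2\,\ell_n''(t\,d_n\cdot z_*)\le C\jb t^{-2}.$$
Every $\log\psi_j$ is convex, so by (\ref{eq_var}) each term of this sum is at least $-C\jb t^{-2}$. Therefore $|\ell_n''(x)|\le C\jb x^{-2}$ for $|x|\le2\Lambda$. If $q\geq 1$, this bound and (\ref{eq_top}) show that the Taylor polynomial of $\ell_n''$ of degree $q-1$ at $\Lambda$ is bounded by $C\Lambda^{-2}$ on $[\Lambda,2\Lambda]$. The same holds at $-\Lambda$, on $[-2\Lambda,-\Lambda]$. All norms on polynomials of a given degree are equivalent, so after rescaling we get
$$|\ell_n^{(p)}(\pm\Lambda)|\le C\Lambda^{-p}\qquad\text{for }2\le p\le q+1.$$

For $p\ge2$ and $|x|\le\Lambda$ we have
$$\Lambda^{-p}\le C(\delta\jb x)^{3/2}\jb x^{-p},\qquad \int_{\jb x}^\infty\theta(t)t^{-p-1}dt\le C\theta(\jb x)\jb x^{-p}.$$
Start from (\ref{eq_top}) and integrate repeatedly, from $\Lambda$ if $x\ge0$ and from $-\Lambda$ if $x<0$, as in the proof of Marchaud's inequality. This gives
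$$|\ell_n^{(p)}(x)|\le C\theta(\jb x)\jb x^{-p}\qquad\text{for }2\le p\le q+2,\ |x|\le\Lambda.$$
Integrating the bound for $p=2$ from zero gives $|\ell_n'(x)|\le C\vartheta(\jb x)/\jb x$ and $|\ell_n(x)|\le C\vartheta(\jb x)$. Taylor's formula at $x$, with the remainder bounded by (\ref{eq_top}), now proves (\ref{eq_ell}).

\paragraph{Step 5: Tilting towards an edge.} Let $F$ and $\widetilde F$ be the cdfs of $H_k(V_k)$ and $G_k(V_k)$, and let $\Delta=F-\widetilde F$. Then
$$\int e^{\ii\omega x}\Delta(x)dx=\frac{\psi_k(\ii\omega)-\phi_k(\ii\omega)}{\ii\omega}.$$
Let $\chi$ be an even, infinitely differentiable characteristic function supported on $[-1,1]$. For a small constant $\eta>0$, let $\kappa_\lambda$ be the probability density with characteristic function $\chi(\omega/(\eta\lambda))$.

By (\ref{eq_ell}) at $x=0$ and Schwarz's lemma, $|\ell_0(\ii\omega)|\le C\vartheta(1)|\omega|$ for $|\omega|\le\eta$. Since $\psi_k-\phi_k=\phi_k(e^{\ell_0}-1)$, Fourier inversion gives
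\begin{equation}\label{eq_base}
\|\Delta*\kappa_1\|_\infty\le C\vartheta(1).
\end{equation}
We now show that
\begin{equation}\label{eq_block}
\|\Delta*(\kappa_\lambda-\kappa_{\lambda/2})\|_\infty\le C\vartheta(\lambda)/\lambda\qquad\text{for }2\le\lambda\le\Lambda.
\end{equation}

For $j\ne k$, let $x_j^*\in\{H_j(0),H_j(1)\}$ satisfy $\beta_jx_j^*=h_j(\beta_j)$. Let $y^*=\sum_{j\ne k}b_jx_j^*$, so that $y_1^*=h(1,0)$. For complex $t$ with $|t|\le2\eta\lambda$, define
$$M(t)=\prod_{j\ne k}\lambda e^{-(\beta_j\lambda+\alpha_jt)x_j^*}\phi_j(\beta_j\lambda+\alpha_jt),\qquad R(t)=\exp\sum_{n=1}^q\ell_n(\lambda+\gamma_nt).$$
If $\eta$ is small, the real part of $\beta_j\lambda+\alpha_jt$ has the sign of $\beta_j$ and is of order $\lambda$, the bound (\ref{eq_sector}) applies, and $\lambda+\gamma_nt\in\mathcal D_\lambda$. By (\ref{eq_sector}) and (\ref{eq_ell}),
\begin{equation}\label{eq_MR}
|1/(MR)|\le C,\qquad |1/R-1|\le C\vartheta(\lambda).
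\end{equation}
Multiplying $\Phi(\lambda,t)$ and $\Psi(\lambda,t)$ by $\lambda^{m-1}e^{-\lambda y_1^*-ty_2^*}$ gives $\phi_kM$ and $\psi_kMR$, respectively. Hence
\begin{equation}\label{eq_split}
\psi_k(t)-\phi_k(t)=\lambda^{m-1}e^{-\lambda y_1^*-ty_2^*}\,\frac{\Psi(\lambda,t)-\Phi(\lambda,t)}{M(t)R(t)}+\phi_k(t)\Big(\frac1{R(t)}-1\Big).
\end{equation}

The function $a(\omega)=(\chi(\omega/\eta)-\chi(2\omega/\eta))/(\ii\omega)$ is smooth and supported on $[-\eta,\eta]$. For $f$ holomorphic and bounded on $|t|<2\eta\lambda$, let
$$J_f(y)=\frac1{2\pi}\int e^{\ii\lambda\omega y}a(\omega)f(\ii\lambda\omega)\,d\omega .$$
Cauchy's estimates and two integrations by parts give
\begin{equation}\label{eq_J}
|J_f(y)|+|J_f'(y)|/\lambda\le C(1+\lambda|y|)^{-2}\sup|f|.
\end{equation}
By Fourier inversion and (\ref{eq_split}), for every real $x$,
$$\Delta*(\kappa_\lambda-\kappa_{\lambda/2})(x)=\lambda^{m-1}\big(\E g(\widetilde U)-\E g(U)\big)+\E J_{1/R-1}(X_k-x),$$
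where $g(y)=e^{\lambda(y_1-y_1^*)}J_{1/(MR)}(y_2-y_2^*-x)$.

The last term is at most $C\vartheta(\lambda)/\lambda$ in modulus, by (\ref{eq_MR}), (\ref{eq_J}), and the bound on the density of $X_k$. For the first term we apply (\ref{eq_test}) with
$$w(y)=e^{\lambda(y_1-y_1^*)}(1+\lambda|y_2-y_2^*-x|)^{-2}.$$
Condition (a) follows from (\ref{eq_MR}) and (\ref{eq_J}), (b) is immediate, and (c) follows from (\ref{eq_supp}). For (d), integrate first over $X_k$, which enters only the second coordinate of $U$. This gives a factor $C/\lambda$, and $\E e^{\lambda(U_1-y_1^*)}\le C\lambda^{-(m-1)}$ by (\ref{eq_real}). So the first term is at most $C\theta(\lambda)/\lambda$ in modulus, which proves (\ref{eq_block}).

Let $\lambda_*$ be the largest power of two not exceeding $\Lambda$. Summing (\ref{eq_base}) and (\ref{eq_block}) over powers of two gives
\begin{equation}\label{eq_sum}
\|\Delta*\kappa_{\lambda_*}\|_\infty\le C\big(\rho\log^2(2\Lambda)+\delta^{3/2}\Lambda^{1/2}\big)\le C\big(\rho\log^2(e+1/\rho)+\delta\big).
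\end{equation}

\paragraph{Step 6: From smoothed cdfs to quantiles.} We use Esseen's smoothing argument. Let $d=\|\Delta\|_\infty$. Choose $t\le C/\lambda_*\le C\delta$ such that $\kappa_{\lambda_*}$ gives mass at least $3/4$ to $[-t,t]$. Since $F$ is $1/\lc$-Lipschitz and $\widetilde F$ is non-decreasing, for any $x$ we have $\Delta\ge\Delta(x)-2t/\lc$ on $[x-2t,x]$, and $\Delta\le\Delta(x)+2t/\lc$ on $[x,x+2t]$. Evaluating the convolution at $x-t$ or $x+t$, according to the sign of $\Delta(x)$, gives
$$\|\Delta*\kappa_{\lambda_*}\|_\infty\ge\tfrac34|\Delta(x)|-\tfrac14d-2t/\lc.$$
Taking the supremum over $x$ and using (\ref{eq_sum}), we get $d\le C(\rho\log^2(e+1/\rho)+\delta)$.

It remains to show that $\sup|G_k-H_k|\le C(d+\delta)$. By Step 1 we may assume that $d<1/2$. The definition of $d$ gives
$$G_k(\tau)\ge H_k(\tau-d)\ \text{ for }\tau>d,\qquad G_k(\tau)\le H_k(\tau+d)\ \text{ for }\tau<1-d.$$
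In particular, $G_k(1-)\ge H_k(1)-\uc d$ and $G_k(0+)\le H_k(0)+\uc d$. By (\ref{eq_range}) it follows that $G_k(0+)\ge H_k(0)-\uc d-C\delta$ and $G_k(1-)\le H_k(1)+\uc d+C\delta$. These two inequalities supply the lower bound for $\tau\le d$ and the upper bound for $\tau\ge1-d$. As $H_k$ is $\uc$-Lipschitz, the proposition follows. \qed

\subsection{Proofs of Theorems \ref{th_quad} and \ref{th_bottle}}

We use three published results.

\begin{itemize}
\item[(R1)] For $m\ge3$, the $W_\infty$ distance between the uniform distribution on $[0,1]^m$ and the empirical distribution of $N$ independent draws from it is at most $C(\log N/N)^{1/m}$, except with probability $O(N^{-2})$ (Shor and Yukich, 1991; Garc\'ia Trillos and Slep\v cev, 2015, Theorem 1.1).
\item[(R2)] For probability measures $\mu$ and $\nu$ on $\R^T$, $W_2(\mu,\nu)\le2\sup|\int g\,d(\nu-\mu)|$, where the supremum is over continuously differentiable $g$ with $\int|\nabla g|^2d\mu\le1$ (Peyre, 2018, Theorem 1).
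\item[(R3)] A log-concave probability measure $\mu$ whose support has diameter $s$ satisfies $\mathrm{Var}_\mu(g)\le Cs^2\int|\nabla g|^2d\mu$ (Kannan, Lov\'asz and Simonovits, 1995; Bobkov, 1999).
\end{itemize}

Let $P$ be the distribution of $Y$, and let $P_N$ be the empirical distribution of the data. The density of $P$ need not be bounded below, so we prove the following bound directly. The argument is a variant of the familiar multiscale and negative-Sobolev bounds for random matching (e.g., Ambrosio, Stra and Trevisan, 2019).

\begin{lemma}\label{lem_W2}
If $H_j\in\mathcal H$ for all $j$ and $A$ has rank $T\ge2$, then $\E W_2(P_N,P)\le Ce_N$.
\end{lemma}

\begin{proof}
Let $P^0$ be the image under $A$ of the uniform distribution on the support of $X$. It is log-concave, and $cP^0\le P\le CP^0$. Applying (R3) to $P^0$ conditioned on a cube $Q$ of side $s$ gives
\begin{equation}\label{eq_poinc}
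\inf_{a\in\R}\int_Q(g-a)^2dP\le Cs^2\int_Q|\nabla g|^2dP.
\end{equation}
Divide a fixed cube containing the support of $P$ into $2^{nT}$ equal cubes. Let $f_n=P_N(Q)/P(Q)$ on each such cube $Q$ with $P(Q)>0$. Then $f_0=1$, and $f_n-f_{n-1}$ has $P$-integral zero on every cube of level $n-1$. With $\|\cdot\|$ the $L^2(P)$ norm, we thus have $\E\|f_n-f_{n-1}\|^2\le\E\|f_n-1\|^2\le2^{nT}/N$. Moreover, by (\ref{eq_poinc}),
$$\Big|\int g\,(f_n-f_{n-1})\,dP\Big|\le C2^{-n}\|\nabla g\|\,\|f_n-f_{n-1}\|.$$
The measures $P_N$ and $f_JP$ give the same mass to each cube of level $J$, so $W_2(P_N,f_JP)\le C2^{-J}$. By (R2),
$$\E W_2(P_N,P)\le C2^{-J}+CN^{-1/2}\sum_{n=1}^J2^{n(T/2-1)}.$$
Take $2^J\asymp N^{1/T}$.
\end{proof}

\paragraph{Preliminaries.} Fix $k$ and an isolating pair with $|S|=m=m_k$. Write $H(V)=(H_j(V_j))_j$, and likewise $G(V)$. We may assume that $Y_i=AH(V_i)$ and that $\sigma_j(i)$ is the rank of $V'_{ij}$ among $V'_{1j},\dots,V'_{Nj}$, where all the $V_i$ and $V_i'$ are independent and uniform on $[0,1]^K$. Let
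$$\tau_{ij}=\frac{\sigma_j(i)-1/2}{N},\qquad \zeta=\frac1N+\max_{i,j}|\tau_{ij}-V'_{ij}|.$$
Let $\omega$ and $\omega'$ be the $W_\infty$ distances from the uniform distribution on $[0,1]^S$ to the empirical distributions of $(V_{ij})_{j\in S}$ and $(V'_{ij})_{j\in S}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, which also covers $\omega$ when $m=1$, and by (R1),
\begin{equation}\label{eq_moments}
\E\zeta\le CN^{-1/2},\qquad \E\omega=\E\omega'\le C(\log N/N)^{1/\max(m,2)}.
\end{equation}
Define
\begin{equation}\label{eq_oracle}
x^0_{ij}=H_j\Big(\frac i{N+1}\Big)-\frac1N\sum_{l=1}^NH_j\Big(\frac l{N+1}\Big).
\end{equation}
Then $x^0\in\mathcal X_N$, and $|x_{ij}^0-H_j(\tau)|\le2\uc/N$ for $\tau\in[(i-1)/N,i/N]$. Hence
\begin{equation}\label{eq_Z0}
\max_i|Z_i(x^0)-AH(V_i')|\le C\zeta.
\end{equation}

For $x\in\mathcal X_N$, let $G_j$ interpolate the points $((i-1/2)/N,x_{ij})$ linearly, and be constant on the two end intervals. This function is non-decreasing and $\overline C_N$-Lipschitz, and its integral is $N^{-1}\sum_ix_{ij}=0$. Also, $\err_k(x)\le\sup|G_k-H_k|+\uc/N$. Let $U$ and $\widetilde U$ be as in Proposition \ref{prop}. Since $Z_i(x)=AG(\tau_i)$, the empirical distribution $\mu_x$ of the $BZ_i(x)$ satisfies
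\begin{equation}\label{eq_sim}
W_\infty(\mu_x,\text{law of }\widetilde U)\le C\overline C_N(\omega'+\zeta).
\end{equation}
This holds for all $x\in\mathcal X_N$ at once. Below we apply Proposition \ref{prop} for each realization of the data and the permutations. We always have $\rho\ge c/N$, so $\log(e+1/\rho)\le C\log N$.

\paragraph{Proof of Theorem \ref{th_quad}.} Let $P_N'$ be the empirical distribution of the $AH(V_i')$. By (\ref{eq_Z0}),
$$D_2(\widehat X)\le D_2(x^0)+\eta_N\le W_2(P_N,P)+W_2(P_N',P)+C\zeta+\eta_N.$$
So $\epsilon\equiv W_2(\text{law of }U,\mu_{\widehat X})\le C(W_2(P,P_N)+D_2(\widehat X))$ satisfies $\E\epsilon\le C(e_N+\eta_N)$, by Lemma \ref{lem_W2} and (\ref{eq_moments}). Glue an optimal coupling for $\epsilon$ to one for (\ref{eq_sim}) (Villani, 2003, Lemma 7.6). This verifies the hypotheses of Proposition \ref{prop} with $\Gamma=\overline C_N$ and $\rho=C\overline C_N(\omega'+\zeta)$. By Jensen's inequality,
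$$\E\err_k(\widehat X)\le C\overline C_N\Big((e_N+\eta_N)^{\frac2{m+2}}+(\log N/N)^{1/\max(m,2)}\log^2N\Big).$$
The second term is at most a constant times the first, because $e_N\ge cN^{-1/2}$ and $\max(m,2)<m+2$. For the last assertion of the theorem, repeat the argument with Lemma \ref{lem_W2} applied to $BA$, which has rank two. \qed

\paragraph{Proof of Theorem \ref{th_bottle}.} The empirical distribution of the $BY_i$ is within $C\omega$ of the law of $U$ in $W_\infty$. By (\ref{eq_Z0}), $D_\infty(\widehat X^\infty)\le D_\infty(x^0)\le C(\omega+\omega'+\zeta)$. By (\ref{eq_sim}) and the triangle inequality, Proposition \ref{prop} applies to $\widehat X^\infty$ with $\epsilon=0$ and $\rho=C\overline C_N(\omega+\omega'+\zeta)$.

For $\widehat X^*$, let $G_j$ be the step function equal to $\widehat X^*_{ij}$ on $((i-1)/N,i/N]$. Then $\err_k(\widehat X^*)\le\sup|G_k-H_k|$, and the law of $\widetilde U$ is the predicted distribution in $D_*(\widehat X^*)$. Since $D_*(\widehat X^*)\le D_*(x^0)\le C(\omega+1/N)$, the proposition applies with $\epsilon=0$ and $\rho=C(\omega+1/N)$. In both cases the result follows from (\ref{eq_moments}). \qed

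\subsection{Proof of Theorem \ref{th_lower}\label{app_lower}}

Write $m=m_k$. Let $\mathcal E$ be the family of sets $E\subset\{1,\dots,K\}\setminus\{k\}$ with $|E|\le m-2$.

\paragraph{Step 1: Null vectors of $A$.} We claim that for each $E\in\mathcal E$ there is a vector $w=w^E\in\R^K$ such that $Aw=0$, $w_k=1$, and $w_j\ne0$ for at most one $j\in E$.

Let $\bar A_j$ be the image of $A_j$ in the quotient of $\R^T$ by the span of the columns outside $E\cup\{k\}$. If $\bar A_k$ is zero, or a multiple of some $\bar A_j$ with $j\in E$, the claim holds. Otherwise there is a linear form $u$ on the quotient that vanishes at $\bar A_k$ and at no non-zero $\bar A_j$ with $j\in E$. There is also a form $v$ that equals one at $\bar A_k$. This pair satisfies (\ref{eq_iso}) with $S\subset E\cup\{k\}$, which contradicts the definition of $m$.

Let $\Omega$ be the finite set consisting of $\pm1$ and of the numbers $\pm1/w_j^E$, for $E\in\mathcal E$ and $j\in E$ with $w_j^E\ne0$. Let $n=|\Omega|$.

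\paragraph{Step 2: Scales.} For a large number $L$, set
$$r=\lceil\log L\rceil,\qquad \ell=r^{2n+3}/L,\qquad \delta=(r+1)\ell.$$
Call a quantity \emph{negligible} if it is $O(L^{-D})$ for every $D$. Both $C^r/r!$ and $(C/(L\ell))^r$ are negligible. Call a function $s$ on $\R$ \emph{slow} if it has $2r$ continuous derivatives, with $\|s^{(p)}\|_\infty\le C(C/\ell)^p$ for $0\le p\le2r$. Products of a bounded number of slow functions are slow, and so are their compositions with affine maps of bounded slope. The bounds below are uniform over slow functions with given constants. Integrating by parts $r$ times shows that
\begin{equation}\label{eq_neg1}
\int e^{\pm\ii Lt}s(t)\,dt\ \text{ is negligible if $s$ is slow and supported on $[-C,C]$.}
\end{equation}
Let $\varsigma$ be the density of the sum of $2r+2$ independent uniform variables on $[-\ell/2,\ell/2]$. It is supported on $[-\delta,\delta]$. For any interval $I$ and $p\le2r+1$, the $p$-th derivative of $\mathbf 1_I*\varsigma$ is continuous and bounded by $(2/\ell)^p$.

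\paragraph{Step 3: The density of the other factors.} We construct a density $g$, with quantile function in $\mathcal H$, such that
\begin{equation}\label{eq_neg2}
\int e^{\ii\omega Lx}s(x)g(x)\,dx\ \text{ is negligible for all }\omega\in\Omega\text{ and all slow }s.
\end{equation}
The obstacle is that $g$ must jump at its endpoints. We cancel the effect of each jump by a small oscillation next to it. This is a continuous analogue of polynomials with bounded coefficients and a zero of high order (Borwein, Erd\'elyi and K\'os, 1999).

Let $\mathsf P_p$ be the Legendre polynomials. Let $Q(x)=\ell^{-1}\sum_{p<r}(2p+1)\mathsf P_p(1-2x/\ell)$ on $[0,\ell]$, and $Q=0$ elsewhere. By orthogonality, $\int fQ=f(0)$ for all polynomials $f$ of degree less than $r$. We have $|Q|\le r^2/\ell$, and Markov's inequality for polynomials gives $|Q'|\le2r^4/\ell^2$ on $(0,\ell)$. So $Q_\omega(x)=e^{-\ii\omega Lx}Q(x)$ satisfies $\|Q_\omega\|_1\le r^2$ and, after one integration by parts, $\sup_x|\int_0^xQ_\omega|\le Cr^4/(L\ell)$.

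Let $\nu$ be the convolution of the $n$ measures $\delta_0-Q_\omega(x)dx$ for $\omega\in\Omega$, where $\delta_0$ is the unit mass at zero. It is supported on $[0,n\ell]$, and it is real because $\Omega$ is symmetric. Expanding the convolution gives, uniformly in $x\ge0$,
$$\nu([0,x])=1+O\big(r^{2(n-1)}r^4/(L\ell)\big)=1+O(1/r).$$
Let $\Theta(x)=\nu((-\infty,x])/\nu(\R)$ and $a=(\lc+\uc)/4$. Define
$$g(x)=\big(\Theta(a+x)+\Theta(a-x)-1\big)/Z,$$
where $Z$ is such that $\int g=1$. This function is even, vanishes outside $[-a,a]$, and converges uniformly to $1/(2a)$ on $[-a,a]$ as $L\to\infty$. Since $\lc<2a<\uc$, for large $L$ it is a density whose quantile function is in $\mathcal H$.

To prove (\ref{eq_neg2}), first let $f$ be any function with $\|f^{(r)}\|_\infty\le C(C/\ell)^r$. Write $\nu=(\delta_0-Q_\omega)*\nu'$, where $\nu'$ has total variation at most $Cr^{2n}$. Then
\begin{equation}\label{eq_nu}
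\int e^{\ii\omega Lx}f(x)\,d\nu(x)=\int e^{\ii\omega Ly}\Big(f(y)-\int_0^\ell f(y+x)Q(x)\,dx\Big)d\nu'(y).
\end{equation}
By Taylor's formula the bracket is at most $r^2C^{r+1}/r!$ in modulus, so (\ref{eq_nu}) is negligible. Now let $s$ be slow, and take $f=\sum_{p<r}(-1)^ps^{(p)}/(\ii\omega L)^{p+1}$. This $f$ satisfies the bound above, and the derivative of $e^{\ii\omega Lx}f(x)$ differs from $e^{\ii\omega Lx}s(x)$ by a uniformly negligible function. Up to a negligible term, the integral in (\ref{eq_neg2}) therefore equals $-\int e^{\ii\omega Lx}f(x)\,dg(x)$. The measure $dg$ is a bounded multiple of the difference between a translate of $\nu$ and its reflection. Since $\Omega$ is symmetric, (\ref{eq_nu}) applies to both parts, and (\ref{eq_neg2}) follows.

Finally, for large $L$ we have $n\ell<\delta$, so $g=1/Z$ on $[-a+\delta,a-\delta]$. Let
$$g_0=Z^{-1}\,\mathbf 1_{[-a+2\delta,\,a-2\delta]}*\varsigma,\qquad g_1=g-g_0.$$
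Both functions are non-negative and bounded, $g_0$ is slow, and $\int g_1\le C\delta$.

\paragraph{Step 4: Two densities for factor $k$.} Let $f_0$ be the uniform density on $[-a,a]$. For a small constant $\eta>0$, let
$$f_1=f_0+\Delta',\qquad \Delta(x)=\frac\eta L\sin(Lx)\,(\mathbf 1_{[-2\delta,2\delta]}*\varsigma)(x).$$
The function $\Delta'$ is even, has integral zero, is supported on $[-3\delta,3\delta]$, and is bounded by $2\eta$ for large $L$. So both densities have quantile functions in $\mathcal H$. Their cdfs differ by $\eta/L$ at $x=\pi/(2L)$, so their quantile functions differ by $2a\eta/L$ at some point. Note also that $\Delta'(t)=e^{\ii Lt}s_+(t)+e^{-\ii Lt}s_-(t)$, where $s_\pm$ are slow and supported on $[-3\delta,3\delta]$.

For $b\in\{0,1\}$, let $P_b$ be the distribution of $Y$ when $X_k$ has density $f_b$ and every other factor has density $g$.

\paragraph{Step 5: Distance between the outcome distributions.} Draw each $X_j$ with $j\ne k$ from the mixture $g=g_0+g_1$, and let $E$ be the set of factors drawn from the component $g_1$. This gives $P_b=\sum_Ep_EP_{b,E}$, with weights $p_E\le C\delta^{|E|}$ that do not depend on $b$.

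Let $E\in\mathcal E$ and $w=w^E$. The signed measure $p_E(P_{1,E}-P_{0,E})$ is the image under $A$ of the signed density
$$R_E(x)=\Delta'(x_k)\prod_{j\in E}g_1(x_j)\prod_{j\notin E\cup\{k\}}g_0(x_j).$$
Write each point of $\R^K$ as $x+tw$ with $x_k=0$. This change of variables has unit Jacobian, and $A(x+tw)=Ax$. So the total variation of $p_E(P_{1,E}-P_{0,E})$ is at most
$$\int_{\{x_k=0\}}\Big|\int R_E(x+tw)\,dt\Big|\,dx,$$
where only a bounded set of $x$ contributes. In the inner integral the factors $g_0(x_j+tw_j)$ are slow in $t$. By Step 1, all factors $g_1$ except possibly one are constant in $t$. If all are constant, the inner integral is negligible by (\ref{eq_neg1}). Otherwise write the remaining factor as $g(x_j+tw_j)-g_0(x_j+tw_j)$. The part with $g_0$ is negligible by (\ref{eq_neg1}). After the substitution $y=x_j+tw_j$, the part with $g$ is negligible by (\ref{eq_neg2}), since $\pm1/w_j\in\Omega$. These bounds are uniform in $x$, so the total variation is negligible.

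If $E\notin\mathcal E$, then $p_E\le C\delta^{m-1}$. The squared Hellinger distance $d_H^2(P_{0,E},P_{1,E})$ is at most $d_H^2(f_0,f_1)\le C\delta$, because the other factors have the same distributions under both hypotheses. As $d_H^2$ is jointly convex and bounded by the total variation, we conclude that
$$d_H^2(P_0,P_1)\le C\delta^m.$$

\paragraph{Step 6: Conclusion.} Take $L=N^{1/m}(\log N)^{2n+5}$. Since $\delta\le2r^{2n+4}/L$, we have $N\delta^m\to0$. So the total variation distance between the $N$-fold products of $P_0$ and $P_1$ tends to zero. The two quantile functions of $X_k$ are $\uc$-Lipschitz and $L=o(N)$, so by Step 4 they differ by at least $a\eta/L$ at some point $i/(N+1)$ when $N$ is large. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) shows that every estimator has risk at least $c/L$ under one of the two hypotheses. The other factors have density $g$ under both, so revealing their distributions does not affect the bound. \qed

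\paragraph{Sharpness of the exponent in Proposition \ref{prop}.} The densities $f_0$ and $f_1$ agree outside an interval of length $6\delta$, so $W_2^2(f_0,f_1)\le C\delta^3$. The function $W_2^2$ is jointly convex, and on a bounded set it is at most a constant times the total variation. The decomposition in Step 5 thus gives $W_2^2(P_0,P_1)\le C\delta^{m+2}$. The quantile functions of $X_k$ differ by at least $c/L\ge c\,\delta\,r^{-2n-4}$, and $r$ is of order $\log(1/\delta)$. Hence no bound of the form $C\,W_2(P_0,P_1)^\gamma$ with $\gamma>2/(m+2)$ can hold on $\mathcal H^K$.

\begin{thebibliography}{99}
\small
\bibitem{AST} Ambrosio, L., F. Stra, and D. Trevisan (2019): ``A PDE Approach to a 2-Dimensional Matching Problem,'' \emph{Probability Theory and Related Fields}, 173.
\bibitem{AB} Arellano, M., and S. Bonhomme (2019): ``Recovering Latent Variables by Matching,'' arXiv:1912.13081. Published in \emph{Journal of the American Statistical Association}, 118 (2023), 693--706. We refer to the 2019 version.
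\bibitem{BG} Belomestny, D., and A. Goldenshluger (2021): ``Density Deconvolution under General Assumptions on the Distribution of Measurement Errors,'' \emph{Annals of Statistics}, 49.
\bibitem{Bob} Bobkov, S. G. (1999): ``Isoperimetric and Analytic Inequalities for Log-Concave Probability Measures,'' \emph{Annals of Probability}, 27.
\bibitem{BR} Bonhomme, S., and J.-M. Robin (2010): ``Generalized Non-Parametric Deconvolution with an Application to Earnings Dynamics,'' \emph{Review of Economic Studies}, 77.
\bibitem{BEK} Borwein, P., T. Erd\'elyi, and G. K\'os (1999): ``Littlewood-Type Problems on $[0,1]$,'' \emph{Proceedings of the London Mathematical Society}, 79.
\bibitem{CGL} Capitao-Miniconi, J., \'E. Gassiat, and L. Leh\'ericy (2024): ``Deconvolution of Repeated Measurements Corrupted by Unknown Noise,'' arXiv:2409.02014.
\bibitem{Ch} Chamberlain, G. (1986): ``Asymptotic Efficiency in Semi-Parametric Models with Censoring,'' \emph{Journal of Econometrics}, 32.
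\bibitem{CK} Comte, F., and J. Kappus (2015): ``Density Deconvolution from Repeated Measurements without Symmetry Assumption on the Errors,'' \emph{Journal of Multivariate Analysis}, 140.
\bibitem{EW} Evdokimov, K., and H. White (2012): ``Some Extensions of a Lemma of Kotlarski,'' \emph{Econometric Theory}, 28.
\bibitem{GS} Garc\'ia Trillos, N., and D. Slep\v cev (2015): ``On the Rate of Convergence of Empirical Measures in $\infty$-Transportation Distance,'' \emph{Canadian Journal of Mathematics}, 67.
\bibitem{GW} Groeneboom, P., and J. A. Wellner (1992): \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser.
\bibitem{KLR} Kagan, A. M., Yu. V. Linnik, and C. R. Rao (1973): \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\bibitem{KLS} Kannan, R., L. Lov\'asz, and M. Simonovits (1995): ``Isoperimetric Problems for Convex Bodies and a Localization Lemma,'' \emph{Discrete and Computational Geometry}, 13.
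\bibitem{Ko} Kotlarski, I. (1967): ``On Characterizing the Gamma and the Normal Distribution,'' \emph{Pacific Journal of Mathematics}, 20.
\bibitem{KO} Kurisu, D., and T. Otsu (2022): ``On the Uniform Convergence of Deconvolution Estimators from Repeated Measurements,'' \emph{Econometric Theory}, 38.
\bibitem{LV} Li, T., and Q. Vuong (1998): ``Nonparametric Estimation of the Measurement Error Model Using Multiple Indicators,'' \emph{Journal of Multivariate Analysis}, 65.
\bibitem{Ma} Mallows, C. (2007): ``Deconvolution by Simulation,'' \emph{IMS Lecture Notes--Monograph Series}, 54.
\bibitem{Ne} Neumann, M. H. (2007): ``Deconvolution from Panel Data with Unknown Error Distribution,'' \emph{Journal of Multivariate Analysis}, 98.
\bibitem{Ng} Nguyen, X. (2013): ``Convergence of Latent Mixing Measures in Finite and Infinite Mixture Models,'' \emph{Annals of Statistics}, 41.
\bibitem{Pe} Peyre, R. (2018): ``Comparison between $W_2$ Distance and $\dot H^{-1}$ Norm, and Localization of Wasserstein Distance,'' \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 24. Numbering as in arXiv:1104.4631.
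\bibitem{RW} Rigollet, P., and J. Weed (2019): ``Uncoupled Isotonic Regression via Minimum Wasserstein Deconvolution,'' \emph{Information and Inference}, 8.
\bibitem{RS} Rousseau, J., and C. Scricciolo (2024): ``Wasserstein Convergence in Bayesian and Frequentist Deconvolution Models,'' \emph{Annals of Statistics}, 52.
\bibitem{SY} Shor, P. W., and J. E. Yukich (1991): ``Minimax Grid Matching and Empirical Measures,'' \emph{Annals of Probability}, 19.
\bibitem{SR} Sz\'ekely, G. J., and C. R. Rao (2000): ``Identifiability of Distributions of Independent Random Variables by Linear Combinations and Moments,'' \emph{Sankhy\=a A}, 62.
\bibitem{Ts} Tsybakov, A. B. (2009): \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem{Vi} Villani, C. (2003): \emph{Topics in Optimal Transportation}. American Mathematical Society.
\end{thebibliography}

\end{document}
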